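# How Resilient Can Traffic Assignment Be Without Time Stamps? Tight Limits for Delay Attacks on Periodic Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Li and Zhu bound the loss of Delayed Mirror Descent by $\tilde{\mathcal O}(\sqrt{d^3/T})$ when latency reports arrive up to $d$ rounds late and without time stamps. They suggest that the result extends to time-varying Beckmann potentials. We determine how far it extends when the potential is periodic and each phase has its own Wardrop equilibrium. Under a fixed jamming schedule with period $d$, the minimax loss is $\Theta(\sqrt{d^3/T})$, so no algorithm can improve the cubic dependence. Against an attacker who reads the reports, the minimax loss at confidence $1-\delta$ is $\Theta((d^2\ln(1/\delta)/T)^{1/3})$, for every fixed period of at least two and every $d\gtrsim\ln(T/\delta)$. Both rates are capped at a constant. Logarithmic delays thus rule out the order $T^{-1/2}$, and resilience is possible exactly when $d=o(\sqrt T)$. The lower bounds use two roads with affine mean latencies. The upper bounds hold on every network.

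## I. Introduction

A navigation platform learns from travel-time reports. An attacker on the channel can hold these reports and release them in bundles. In the model of Pan, Li and Zhu [1], the platform cannot see when a report was generated. Their Delayed Mirror Descent (DMD) adds up each bundle and has average potential gap $\tilde{\mathcal O}(\sqrt{d^3/T})$ in a stationary game. Their introduction proposes an extension to time-varying potentials.

The most familiar time variation in traffic is periodic. Morning and evening have different equilibria, and the platform should find both. A missing time stamp now hides *which game* a report describes.

We determine the cost of this ambiguity. With period $H$, the average losses are as follows, each capped at a constant.

| Feedback and attack | Average loss |
|---|---|
| Time stamps, any attack, bounded latencies | $\mathcal O((d+H)\ln T/T)$, from [4] |
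| Bundle sums only, as in DMD; $H=d=2$ | $\Omega(1)$, Proposition 1 |
| No time stamps, fixed jamming; $H=d$ | $\Theta(\sqrt{d^3/T})$, Theorem 1 |
| No time stamps, interception; fixed $H\ge2$, $d\gtrsim\ln T$ | $\Theta((d^2/T)^{1/3})$, Theorem 2 |

Two games can have different equilibria and yet the same pooled distribution of reports under all flows. The platform can still separate them, because routing differently in the two phases changes the *variance* of cumulative latency. An intercepting attacker can counterfeit this variance merely by reordering genuine reports. Our main construction does so causally, with a bounded stock of reports. It forces the platform to spend order $d^2/\theta^4$ rounds to resolve an offset $\theta$.

The remark in [1] names no benchmark. Ours is the equilibrium of the current phase, and our lower bounds do not contradict the stationary theorem of [1].

## II. Related Work

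The resilience notion comes from [2]. Against a single fixed comparator, delayed gradient descent has regret $\mathcal O(\sqrt{dT})$ [3], or $\mathcal O(d\ln T)$ under strong convexity [4], without time stamps. For bounded latencies, these results already improve the stationary bound of [1] in expectation. Recent stochastic analyses allow arbitrary [5] or data-dependent [6] delays, but they concern one objective and use the age of each gradient.

The first row of the table follows from [4, Theorem 1], which gives regret $\mathcal O(d\ln T)$ for every sequence of Lipschitz, strongly convex losses and all delays at most $d$. Run one copy per phase, with delay $\lceil d/H\rceil$, on the potential plus the linear noise term, and take expectations.

The closest statistical model is the anonymous detection problem of Chen and Wang [7]. Their error exponent vanishes when the pooled distributions agree, which is the case studied here.

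Several tools are borrowed. Probing a system to expose manipulated feedback resembles watermarking [8]. Lemma 4 belongs to the moment-matching theory of Bernoulli sums [9], and it extracts fair coins as in the privacy blanket argument [10]. Our attack maintains a prescribed conditional law for a hidden state, following an idea of Diaconis and Fill [11]. The testing inequalities are in [12]. Median amplification and the analysis of inexact gradient steps are standard. To our knowledge, the two minimax rates and the attack are new.

## III. Problem Formulation

**Periodic Congestion Game.** Fix a network with edge-path incidence matrix $\Lambda$ and polytope $\Delta$ of feasible path flows. The horizon $T=nH$ consists of $n$ *cycles*, each running through the phases $1,\dots,H$. Let $h(t)$ be the phase of round $t$. The platform chooses $\mu^t\in\Delta$, which generates the report
$$\ell^t=\Lambda^\top l(\Lambda\mu^t,\omega^t).$$
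The conditions $\omega^t$ are independent, and their laws depend only on the phase. The mean Beckmann potential of phase $h$ is
$$\Phi_h(\mu)=\mathbb E_h\sum_e\int_0^{(\Lambda\mu)_e}l_e(z,\omega)\,dz,\qquad \Phi_h^*=\min_\Delta\Phi_h .$$

**Standing Assumption 1** (from [1], in every phase). Each $l_e(\cdot,\omega)$ is positive and has a positive derivative. For all flows, $\|\mathbb E_h\ell\|\le L$ and $\mathbb E_h\exp(\|\ell-\mathbb E_h\ell\|^2/\sigma^2)\le e$.

**Standing Assumption 2.** On feasible loads, each mean edge latency has slope in $[\gamma,\beta]$, where $\gamma>0$.

The second assumption is not made in [1]. It is used by our upper bounds and makes the lower bounds stronger. All lower bounds concern the *two-road class*: two parallel roads, unit demand, $L=1$, $\sigma=2$ and $\gamma=\beta=1/12$.

**Resilience.** Let $\bar\mu_h$ be the average flow in phase $h$, and put
$$\mathcal R_T=\frac1T\sum_{t=1}^T\big(\Phi_{h(t)}(\mu^t)-\Phi^*_{h(t)}\big),\qquad
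\bar{\mathcal R}_T=\frac1H\sum_{h=1}^H\big(\Phi_h(\bar\mu_h)-\Phi_h^*\big).$$
Convexity gives $\bar{\mathcal R}_T\le\mathcal R_T$.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-resilient* if $\mathbb P(\bar{\mathcal R}_T<\epsilon)\ge1-\delta$ for every game and attack under consideration.

For $H=1$, $\mathcal R_T$ is the quantity bounded in [1, Corollary 1], and Definition 1 is their Wardrop non-equilibrium criterion.

**Attack Model.** Report $t$ is delivered once and unaltered, at the end of round $t+d_t-1$, where $1\le d_t\le d$. The platform sees each round's arrivals as an unordered multiset. It may randomize, and it knows the clock, the network and the constants above. We consider two attacks.

- *Jamming* releases all waiting reports at rounds $d,2d,\dots$. This is a fixed delay vector, as in [1].
- *Interception* chooses releases causally, using knowledge of the game, the flows and reports so far, and private coins.

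Constants $C,c>0$ may change between lines. They depend only on the network, on $L,\sigma,\gamma,\beta$, and on $H$ when $H$ is declared fixed.

## IV. Traffic Assignment with Anonymous Feedback

**Edge Coordinates.** Regard $\Phi_h$ as a function on $Q=\Lambda\Delta$, where it is $\gamma$-strongly convex and $\beta$-smooth. Assume that $Q$ is not a point, since otherwise the loss is zero.

Let $g$ be the orthogonal projection of the edge latency vector $l$ onto $\operatorname{span}(Q-Q)$. Since $\langle l,\Lambda(\mu-\mu')\rangle=\langle\ell,\mu-\mu'\rangle$, it is a fixed linear function of the report. Its mean $F_h(q)$ is the gradient of $\Phi_h$ along $Q$, and $\mathbb E\|g\|^4\le C$. Every round has potential gap at most $C$.

For a profile $\mathbf q=(q_1,\dots,q_H)\in Q^H$, define
$$G(\mathbf q)=\sum_hF_h(q_h),\qquad \Gamma(\mathbf q)=\sum_hF_h(q_h)F_h(q_h)^\top .$$
An *experiment of width $w$* holds $\mathbf q$ for three windows of $w$ cycles each. Let $S_1,S_2$ be the sums of $g$ over arrivals in the second and third windows. Let $B$ be the sum of $gg^\top$ over arrivals in the second. The experiment returns
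$$\hat G=\frac{S_1}{w},\qquad \hat\Gamma=\frac Bw-\frac{(S_1-S_2)(S_1-S_2)^\top}{2w}.$$

**Lemma 1.** The following hold conditionally on the past.

(a) Under jamming with $H=d$ and $w=1$, both estimates are unbiased and have second moments at most $Cd^2$.

(b) Fix $H$, and let $w=d^2k$ for an integer $k\ge1$. Under any attack, one experiment estimates $G$ with expected error at most $C/\sqrt k$. The average of $k$ experiments does the same for $\Gamma$.

*Proof.* Use a star for sums over the reports *generated* in a window. Then $S_1^*-S_2^*$ is a sum of $2wH$ independent centered vectors. Its covariance is $2w\sum_h\operatorname{Cov}_h(g)$, and its fourth moment is at most $C(wH)^2$. Also $\mathbb EB^*/w=\sum_h\mathbb E_hgg^\top$. So the starred estimates are unbiased, with second moments at most $CH^2$. In (a), they equal the actual estimates.

In (b), the reports generated in a window and those arriving in it differ only by reports from the $d$ rounds preceding either endpoint. These rounds lie inside the experiment. Hence $\mathbb E\|S_i-S_i^*\|^2\le Cd^2$ and $\mathbb E\|B-B^*\|\le Cd$. By Cauchy–Schwarz,
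$$\mathbb E\|\hat\Gamma-\hat\Gamma^*\|\le C\,\frac{d+d\sqrt w+d^2}{w}\le \frac C{\sqrt k}.$$
The $k$ starred estimates are independent, so their average has expected error at most $C/\sqrt k$. Finally, $\mathbb E\|\hat G-G\|\le C(w^{-1/2}+d/w)$. ∎

**Calibration.** Changing one phase reveals *differences* of $F_h$ through $G$. The matrix $\Gamma$ supplies the missing constant. Fix distinct $q^0,q^1\in Q$, and set
$$v_h=F_h(q^1)-F_h(q^0),\qquad A_h=F_h(q^1)F_h(q^1)^\top-F_h(q^0)F_h(q^0)^\top.$$

**Lemma 2.** There is a known, globally $C$-Lipschitz map $\mathcal I$ with $F_h(q^0)=\mathcal I(v_h,A_h)$.

*Proof.* Put $\bar F=F_h(q^0)+v_h/2$. Then $A_h=\bar Fv_h^\top+v_h\bar F^\top$, so
$$F_h(q^0)=\frac{A_hv_h-\frac12\operatorname{tr}(A_h)v_h}{\|v_h\|^2}-\frac{v_h}2 .$$
Strong convexity gives $\|v_h\|\ge\gamma\|q^1-q^0\|$, and both arguments are bounded. The formula is Lipschitz on the resulting compact set. Extend each coordinate to a global Lipschitz function. ∎

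**Algorithm 1: Calibrated Descent.**

1. Estimate every $(v_h,A_h)$, and apply $\mathcal I$ to estimate $F_h(q^0)$.
2. Start from $q_h=q^0$, and repeat the following $J$ times for all phases. Estimate $F_h(q_h)-F_h(q^0)$, add the result of step 1 to obtain $\hat F_h$, and replace $q_h$ by
$$q_h^+=\arg\min_{y\in Q}\ \langle\hat F_h,y-q_h\rangle+\beta\|y-q_h\|^2 .$$
3. Play the final profile in all remaining cycles.

**Lemma 3.** Let $r=1-\gamma/(12\beta)$ and $e_h=\|\hat F_h-F_h(q_h)\|$. Then
$$\Phi_h(q_h^+)-\Phi_h^*\le r\big(\Phi_h(q_h)-\Phi_h^*\big)+e_h^2/\beta .$$

*Proof.* Drop the index. Smoothness, Young's inequality, minimality of $q^+$ and convexity give, for every $y\in Q$,
$$\Phi(q^+)\le\Phi(q)+\langle\hat F,y-q\rangle+\beta\|y-q\|^2+\frac{e^2}{2\beta}\le\Phi(y)+\frac{3\beta}2\|y-q\|^2+\frac{e^2}\beta .$$
Take $y=q+\frac{\gamma}{6\beta}(q^*-q)$ and use $\|q-q^*\|^2\le2(\Phi(q)-\Phi^*)/\gamma$. ∎

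## V. Resilience Analysis

**A Two-Road Family.** Write the load on road 1 as $\frac12+x$. Give phase $h$ an offset $\theta_h\in[-\frac12,\frac12]$, and set
$$p=\tfrac12+\tfrac14(x-\theta_h)\in[\tfrac14,\tfrac34].$$
On $[0,1]$, let $f_0(y)=2(1-y)$, $f_1(y)=2y$ and $f_p=(1-p)f_0+pf_1$. Take $\omega=(u,\theta_h)$ with $u$ uniform on $(0,1)$, and let $y$ be the $u$-quantile of $f_p$. Road 1 has latency $y$, and road 2 has latency $1-y$.

Either road's load determines $x$, so these are valid edge latencies. Extend them linearly beyond load 1. Both have positive derivatives, because $\partial y/\partial p=2y(1-y)/f_p(y)>0$. Their means are $\frac12\pm\frac{x-\theta_h}{12}$. The game therefore lies in the two-road class, and
$$\Phi_h-\Phi_h^*=(x-\theta_h)^2/12. \tag{1}$$

Equivalently, each report has a hidden Bernoulli$(p)$ *label* $i$ and a value drawn from $f_i$. An interceptor may be assumed to know the labels, since sampling each from its conditional law given the report produces the same joint distribution.

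Consider two phases with offsets $\pm(\theta,-\theta)$ and flows $x_1,x_2$. Let $\pi^\pm$ be the law on $\{0,1,2\}$ of the sum of their labels. Its generating function is $1+(p_1+p_2)(z-1)+p_1p_2(z-1)^2$. The sum $p_1+p_2$ does not depend on the sign, and
$$\pi^+-\pi^-=\zeta\,(1,-2,1),\qquad \zeta=\frac{\theta(x_1-x_2)}8,\qquad \pi^\pm\ge\Big(\frac1{16},\frac38,\frac1{16}\Big). \tag{2}$$

**Proposition 1.** Under jamming with $H=d=2$, every algorithm that uses only bundle sums and sizes has $\mathbb E\bar{\mathcal R}_T\ge1/48$ in some two-road game. This includes DMD with any mirror map and learning rate.

*Proof.* Replace the latencies above by their means, and take offsets $\pm(\frac12,-\frac12)$. The offsets cancel in every bundle sum, so the flows have the same law in both games. Average (1) over the two signs. ∎

Algorithms that inspect individual reports can do better. To bound them, we use the following device.

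**Truncation.** Fix a set of rounds and a cap on the sum of $x_t^2$ over them. Modify an algorithm to play $x_t=0$ in those rounds from the first moment it would exceed the cap. Runs that respect the cap are unchanged. Thus an event about these flows that implies the cap does not lose probability.

### A. Jamming: the cubic dependence is exact

**Theorem 1.** Let $H=d\ge2$, and put $\epsilon_{\rm jam}=\min\{1,\sqrt{d^3/T}\}$. Under jamming:

(a) On every network, Algorithm 1 can achieve $\mathbb E\mathcal R_T\le C\epsilon_{\rm jam}$.

(b) For every algorithm, some two-road game has $\mathbb P(\mathcal R_T\ge c\,\epsilon_{\rm jam})\ge1/4$.

The constants do not depend on $d$.

*Proof of (a).* Use experiments of width 1. Given a target profile, draw fresh independent signs $s_h$ for each experiment. Play $q_h$ in phase $h$ if $s_h=1$, and $q^0$ otherwise. Then $2s_h\hat G$ is unbiased for $F_h(q_h)-F_h(q^0)$. For the target $(q^1,\dots,q^1)$, $2s_h\hat\Gamma$ is unbiased for $A_h$. By Lemma 1(a), averaging $k$ experiments gives mean squared error at most $Cd^2/k$ in every phase.

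Calibrate with $k=\lceil\sqrt{dT}\rceil$ experiments. Take $J=k$, and use $k_j=\lceil kr^{(J-j)/2}\rceil$ experiments at descent step $j$. Learning takes at most $Ckd$ rounds. By Lemmas 2 and 3, the final expected gap in each phase is at most
$$Cr^k+C\sum_{j\le J}r^{J-j}\Big(\frac{d^2}k+\frac{d^2}{k_j}\Big)\le \frac{Cd^2}k .$$
Thus $\mathbb E\mathcal R_T\le C(kd/T+d^2/k)\le C\sqrt{d^3/T}$. The first term also covers the case in which the horizon ends during learning. The bound $\mathcal R_T\le C$ always holds.

*Proof of (b).* Let $k=\lfloor d/2\rfloor$ and $\theta^2=\epsilon_{\rm jam}/40$. For $s\in\{\pm1\}^k$, give phases $2j-1,2j$ the offsets $s_j(\theta,-\theta)$. An unpaired phase has offset zero. Let $x\in\mathbb R^{2kn}$ list the flows in paired rounds, and let $x^s$ list their offsets.

Suppose that $\mathcal R_T\le\theta^2/144$ with probability at least $3/4$ for every $s$. Since $kn\ge T/3$, this event implies
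$$\|x-x^s\|^2\le kn\theta^2/4. \tag{3}$$
In turn, (3) implies $\|x\|^2\le5kn\theta^2$. Truncate at this cap.

Guess $s_j$ by the sign of the total difference between the flows in phases $2j-1$ and $2j$. Each wrong guess contributes at least $2n\theta^2$ to $\|x-x^s\|^2$. Under (3), at most $k/8$ guesses are wrong. The expected fraction of errors is therefore at most $3/8$.

Let $P_s$ be the law of the platform's observations and coins, and let $s^{(j)}$ be $s$ with sign $j$ flipped. All flows of a cycle are chosen before its bundle arrives. Given its number of labels equal to 1, the bundle has the same law in every game. The chain rule, Lemma 4 in the Appendix, and $\zeta^2\le\theta^2(x_1^2+x_2^2)/32$ yield
$$\frac1k\sum_j{\rm KL}(P_s\|P_{s^{(j)}})\le\frac{32\theta^2\,\mathbb E_s\|x\|^2}{kd^2}\le\frac{160\,n\theta^4}{d^2}\le\frac1{10}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between neighbors is below $1/4$. For uniform $s$, every guessing rule therefore has expected error fraction above $\frac12(1-\frac14)=\frac38$. This is a contradiction. ∎

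### B. Interception: the exponent of the horizon changes

**Theorem 2.** Fix $H\ge2$. For $0<\delta\le1/16$, put
$$\epsilon_{\rm int}=\min\Big\{1,\Big(\frac{d^2\ln(1/\delta)}T\Big)^{1/3}\Big\}.$$

(a) On every network, Algorithm 1 can achieve $\mathbb P(\mathcal R_T\le C\epsilon_{\rm int})\ge1-\delta$ against every interceptor.

(b) If $C\ln(T/\delta)\le d\le T$, then for every algorithm there are a two-road game and an interceptor with $\mathbb P(\mathcal R_T\ge c\,\epsilon_{\rm int})>\delta$.

*Proof of (a).* We may assume $d^2\ln(1/\delta)<T$. Put $k=\lceil1/\epsilon_{\rm int}\rceil$, $w=d^2k$ and $J=\lceil\ln k/\ln(1/r)\rceil$. Obtain each required difference by comparing $(q^0,\dots,q^0)$ with a profile that differs in one phase.

By Lemma 1(b) and Markov's inequality, each estimate has error at most $C/\sqrt k$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the coordinatewise median of $m$ repetitions has error at most $C/\sqrt k$ except with probability $e^{-m/8}$.

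Use $\mathcal O(\ln(1/\delta))$ repetitions for each of the $H+1$ calibration profiles. Use $\mathcal O(\ln(J/\delta))$ for each of the $HJ$ descent profiles, which need only $G$. All estimates are then accurate with probability at least $1-\delta$. The number of learning rounds is at most
$$Cd^2\big(k^2\ln(1/\delta)+kJ\ln(J/\delta)\big)\le Cd^2k^2\ln(1/\delta).$$
Lemmas 2 and 3 bound the final gaps by $C/k$. Hence $\mathcal R_T\le C(d^2k^2\ln(1/\delta)/T+1/k)\le C\epsilon_{\rm int}$.

*Proof of (b).* Games $+$ and $-$ have offsets $\pm(\theta,-\theta,0,\dots,0)$. Reports from phases $3,\dots,H$ are delivered immediately. Let $x\in\mathbb R^{2n}$ list the flows in phases 1 and 2, and let $N_s$ be the sum of their two labels in cycle $s$. Set
$$m=\lfloor(d-2)/H\rfloor,\qquad M=\lfloor m/8\rfloor-1 .$$
The hypothesis on $d$ ensures $m\ge16\ln(T/\delta)$ and $M\ge\max\{1,cd\}$.

*Step 1: turning counterfeit counts into delays.* After the second round of cycle $s$, the attacker chooses $Y_s\in\{0,1,2\}$ such that
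$$U_s:=\sum_{i\le s}(N_i-Y_i)\quad\text{satisfies}\quad|U_s|\le M+1. \tag{4}$$
It keeps one first-in-first-out queue per label. It then releases reports until the cumulative numbers released with labels 1 and 0 are, respectively,
$$\Big(\sum_{i\le s}Y_i-M-1\Big)_+\quad\text{and}\quad\Big(\sum_{i\le s}(2-Y_i)-M-1\Big)_+ .$$
By (4), these reports exist, and each queue retains at most $2(M+1)\le m/4$ reports. Whatever remains is released at time $T$. Call this the *ideal* attack.

A report has left once $2(M+1)$ later reports have joined its queue. Each of the $2m$ reports in the next $m$ cycles joins that queue with conditional probability at least $1/4$. By Hoeffding's inequality, the report has $d_t\le mH+2\le d$ except with probability $e^{-m/16}$.

The real attacker follows the ideal attack until a deadline would be missed, and from then on releases everything immediately. It always respects the budget. The two attacks coincide with probability at least $1-Te^{-m/16}\ge1-\delta$.

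*Step 2: what the platform sees.* Draw in advance one independent list of values from each of $f_0$ and $f_1$. Assign successive entries to successive reports in the corresponding queue. Let $\xi$ consist of these lists, the platform's coins, and the noise in the other phases. Its law is the same in both games.

Under the ideal attack, the first two flows of cycle $s$ are the same function of $(\xi,Y_1,\dots,Y_{s-1})$ in both games. Let $P_\pm$ denote the laws of $(\xi,Y_1,\dots,Y_n)$.

In game $-$, take $Y_s=N_s$. In game $+$, use the rule of Lemma 6 in the Appendix. For $\theta$ below an absolute constant, it guarantees (4) and, for every algorithm,
$${\rm KL}(P_+\|P_-)\le \frac{C\theta^4}{d^2}\,\mathbb E_+\|x\|^2. \tag{5}$$

*Step 3: testing.* Let $\pm x^*$ list the equilibrium flows, so that $\|x^*\|^2=2n\theta^2$. The events
$$E_\pm=\{\|x\mp x^*\|<\|x^*\|\}$$
are disjoint, and each implies $\|x\|^2\le8n\theta^2$.

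Suppose that $\mathcal R_T<\theta^2/(6H)$ with probability at least $1-\delta$ in both games. By (1) and Step 1, $P_\pm(E_\pm)\ge1-2\delta$. This remains true after truncation at $8n\theta^2$.

The Bretagnolle–Huber inequality states that $P(E^c)+P'(E)\ge\frac12e^{-{\rm KL}(P\|P')}$. Together with (5), it gives
$$\frac14\ln\frac1\delta\le\ln\frac1{8\delta}\le{\rm KL}(P_+\|P_-)\le\frac{C\theta^6T}{d^2}.$$
This fails for $\theta^2=c\,\epsilon_{\rm int}$ with $c$ sufficiently small. ∎

For $d=T^\alpha$ with $0<\alpha<1/5$, this lower bound exceeds $\sqrt{d^3/T}$ by a power of $T$. In that range, no algorithm carries the rate of [1] over to periodic games under interception.

**Corollary 1.** Fix $H\ge2$ and $0<\delta\le1/16$, and let $d=d(T)\le T$. On the two-road class, $(\epsilon_T,\delta)$-resilience to interception with $\epsilon_T\to0$ is possible if and only if $d=o(\sqrt T)$.

*Proof.* Sufficiency is Theorem 2(a). For necessity, suppose $d\ge a\sqrt T$ along a subsequence, with $a>0$. Use the attack above without truncation. Since $\|x\|^2\le T/4$, (5) gives ${\rm KL}<\ln2$ for some fixed $\theta>0$.

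By (1), $\bar{\mathcal R}_T<\theta^2/(12H)$ forces the average of $x$ in phase 1 to have the sign of the game. Resilience at this level would give $4\delta\ge\frac12e^{-{\rm KL}}>\frac14$, a contradiction. ∎

## VI. Conclusion

For periodic congestion without time stamps, the rate $\sqrt{d^3/T}$ of [1] is exactly optimal under jamming with period $d$, although DMD does not attain it. Interception raises the cumulative loss to order $(dT)^{2/3}$, on instances where time stamps allow $\mathcal O(d\ln T)$.

We have not determined the interception rate for $d=o(\ln T)$, or its sharp dependence on a growing period.

## Appendix

**Lemma 4.** Let $\tau$ be the law of a sum of $d-2$ independent Bernoulli variables with parameters in $[\frac14,\frac34]$. For $\pi^\pm$ as in (2), the KL divergence between $\pi^+*\tau$ and $\pi^-*\tau$, in either order, is at most $1024\,\zeta^2/d^2$.

*Proof.* Generate each Bernoulli$(p)$ variable as a fair coin with probability $\frac12$, and as a Bernoulli$(2p-\frac12)$ variable otherwise. Revealing which variables are fair, and the values of the others, can only increase the divergence. It therefore suffices to treat $\tau={\rm Bin}(m,\frac12)$ and average over $m\sim{\rm Bin}(d-2,\frac12)$.

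Let $\chi_1,\dots,\chi_{m+2}$ be independent fair signs, and let $Z$ count the positive ones. By (2), both convolutions give $z$ mass at least $\mathbb P(Z=z)/4$. Their difference at $z$ is $4\zeta\,\mathbb E[\chi_1\chi_2\mathbf 1_{Z=z}]$.

By symmetry, $\mathbb E[\chi_1\chi_2\mid Z]$ is the average of the $\binom{m+2}2$ orthonormal products $\chi_i\chi_j$. Bounding KL by the chi-squared divergence gives
$${\rm KL}\le64\zeta^2\,\mathbb E\big[\mathbb E[\chi_1\chi_2\mid Z]^2\big]=\frac{128\,\zeta^2}{(m+1)(m+2)}.$$
Finally, $\binom{d-2}m/((m+1)(m+2))=\binom d{m+2}/(d(d-1))$, so $\mathbb E\frac1{(m+1)(m+2)}\le\frac4{d(d-1)}\le\frac8{d^2}$. ∎

Directly coupling two integer laws at distance $\eta$ gives a mean squared discrepancy of order $\eta$. The attack needs order $\eta^2$. The next lemma achieves this by tracking a conditional mean and leaving its rounding hidden. For $a\in\mathbb R$, let $\lambda_a$ be the law on $\{\lfloor a\rfloor,\lfloor a\rfloor+1\}$ with mean $a$.

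**Lemma 5.** Let $\pi,\nu$ be laws on $\{0,1,2\}$ with $\min_y\nu(y)\ge1/32$. Suppose their distribution functions differ by at most $\eta\le1/2200$. For every $a\in\mathbb R$, there is a random triple $(Y,a',U')$ such that
$$Y\sim\nu,\qquad |a'-a|\le2200\,\eta,\qquad U'\mid(Y,a')\sim\lambda_{a'},\qquad Y+U'\sim\lambda_a*\pi .$$
In particular, $\mathbb Ea'-a={\rm mean}(\pi)-{\rm mean}(\nu)$.

*Proof.* The claim is invariant under integer translations of $a$.

*Case 1: $a\in[32\eta,1-32\eta]$.* Identify laws with their generating functions. Then $\pi(z)-\nu(z)=(z-1)(r_0+r_1z)$, where the $r_i$ are differences of tail probabilities, so $|r_i|\le\eta$. Write
$$(r_0+r_1z)(1-a+az)=\sum_{y=0}^2b_yz^y,\qquad |b_y|\le\eta .$$
Draw $Y\sim\nu$, set $a'=a+b_Y/\nu(Y)\in[0,1]$, and draw $U'\sim\lambda_{a'}$. Then $|a'-a|\le32\eta$, and
$$\mathbb Ez^{Y+U'}=\nu(z)\lambda_a(z)+(z-1)\sum_yb_yz^y=\pi(z)\lambda_a(z).$$

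*Case 2: $|a|<32\eta$.* A variable $X\sim\lambda_a*\pi$ takes values in $\{-1,\dots,3\}$. Its distribution function is within $33\eta<1/32$ of that of $\nu$. Couple $X$ with $Y\sim\nu$ by quantiles. Every atom of $\nu$ has mass at least $1/32$, so $|X-Y|\le1$. Moreover,
$$u_y^\pm:=\mathbb P(X-Y=\pm1\mid Y=y)\le32\cdot33\,\eta\le\tfrac12 .$$
Given $Y=y$, set $a'=2u_y^+$ or $a'=-2u_y^-$ with equal probability, and draw $U'\sim\lambda_{a'}$. Given $Y$, the variable $U'$ has the law of $X-Y$. Hence $Y+U'$ has the law of $X$. Finally, $|a'-a|\le(2112+32)\eta$. ∎

**Lemma 6.** In the proof of Theorem 2(b), suppose $\theta$ is below a suitable absolute constant. In game $+$, there is a causal rule for $Y_s$, not depending on the algorithm, that satisfies (4) and (5).

*Proof.* Put $K=192\cdot4400^2$, and assume $\rho:=K\theta\le\frac12$. Let $R=M+\rho$, and let $\zeta_s,\pi_s^\pm$ be given by (2) for cycle $s$. Note that $|\zeta_s|\le\theta$.

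The attacker maintains a real state $a_s$, with $a_0=0$. Let $\mathcal F_s$ be generated by $\xi$ and $(Y_i,a_i)_{i\le s}$. We preserve the invariant
$$U_s\mid\mathcal F_s\sim\lambda_{a_s},\qquad |a_s|\le M+\rho/2, \tag{6}$$
which implies (4). The next two flows are $\mathcal F_{s-1}$-measurable, and their labels are fresh. Thus, given $\mathcal F_{s-1}$, the count $N_s$ has law $\pi_s^+$ and is independent of $U_{s-1}$. Write $a=a_{s-1}$.

*Interior step: $|a|<M$.* Set
$$\varphi_s=\frac1{R-|a|},\qquad b_s=K\zeta_s^2\varphi_s\operatorname{sgn}(a),\qquad \nu_s=\pi_s^-+b_s(0,-1,1),$$
with $\operatorname{sgn}(0)=1$. Since $\varphi_s\le1/\rho$, we have $|b_s|\le|\zeta_s|$. So Lemma 5 applies to $\pi_s^+$ and $\nu_s$ with $\eta=2|\zeta_s|$.

The attacker observes $U_{s-1}+N_s$, whose law given $\mathcal F_{s-1}$ is $\lambda_a*\pi_s^+$. It samples $(Y_s,a_s,U_s)$ from the triple of Lemma 5, conditioned on $Y_s+U_s$ equaling the observed value. Given $\mathcal F_{s-1}$, the result has exactly the law in that lemma. Therefore
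$$Y_s\mid\mathcal F_{s-1}\sim\nu_s,\qquad \mathbb E[a_s-a\mid\mathcal F_{s-1}]=-b_s,\qquad |a_s-a|\le4400|\zeta_s|\le\rho/2,$$
and (6) is preserved.

*Boundary step: $|a|\ge M$.* Set $Y_s=\min(N_s+1,2)$ if $a>0$, and $Y_s=\max(N_s-1,0)$ otherwise. Put $a_s=a+N_s-Y_s$. Both $a$ and $U$ move by the same integer, and $N_s$ is conditionally independent of $U_{s-1}$, so (6) is preserved. The state moves one unit inward with probability at least $7/16$, and otherwise stays put.

*Controlling the state.* Let $W(a)=(R-a)^{-2}+(R+a)^{-2}$, which is minimized at zero. At an interior step,
$$\operatorname{sgn}(a)W'(a)\ge2\varphi_s^3-2R^{-3}.$$
The step has length at most $(R-|a|)/2$, so $W''\le192\varphi_s^4$ along it. Taylor's theorem and the inequality $2\varphi R^{-3}\le\frac12\varphi^4+\frac32R^{-4}$ give
$$\mathbb E[W(a_s)-W(a)\mid\mathcal F_{s-1}]\le K\zeta_s^2\Big(-2\varphi_s^4+2\varphi_sR^{-3}+\tfrac12\varphi_s^4\Big)\le K\zeta_s^2\Big(-\varphi_s^4+\tfrac32M^{-4}\Big).$$

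At a boundary step, $W(a)\ge\rho^{-2}$, and an inward move lowers $W$ to at most $2\le\rho^{-2}/2$. The expected change is thus at most $-1/(5\rho^2)$.

Let $n_\partial$ count the boundary steps, and put $V=\mathbb E_+\sum_s\zeta_s^2$. Summing the two bounds and using $W(a_n)\ge W(0)$ yields
$$K\,\mathbb E_+\sum_{\rm interior}\zeta_s^2\varphi_s^4+\frac{\mathbb E_+n_\partial}{5\rho^2}\le\frac{3KV}{2M^4}. \tag{7}$$

*Controlling the information.* Under $P_-$, the law of $Y_s$ given $(\xi,Y_1,\dots,Y_{s-1})$ is $\pi_s^-$. By the chain rule and convexity of KL, we may bound the total divergence by conditioning additionally on the attacker's past states $a_i$.

An interior step costs at most
$${\rm KL}(\nu_s\|\pi_s^-)\le32b_s^2\le32K^2\theta^2\zeta_s^2\varphi_s^2.$$
A boundary step costs at most $\ln16$. Using $2\varphi^2\le M^2\varphi^4+M^{-2}$ and (7), we obtain
$${\rm KL}(P_+\|P_-)\le \frac{C\theta^2V}{M^2}+\frac{C\rho^2V}{M^4}\le \frac{C\theta^2V}{M^2}.$$
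Finally, $V\le\theta^2\,\mathbb E_+\|x\|^2/32$ and $M\ge cd$, which gives (5). ∎
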